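# A Marginal Cost Proof of the Structure of Optimal Transmission Policies over a Randomly Varying Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of serving a fluid queue over a fading link with the least average power for a given average delay. Agarwal, Borkar and Karandikar solved the average cost dynamic programming equation for its Lagrangian form and obtained a monotone optimal policy. We give a shorter proof in their setting: bounded, stochastically monotone Markov arrivals that satisfy a continuity and a minorization condition, bounded i.i.d. fading, convex increasing energy, and a peak rate above the mean arrival rate. The slopes of the undiscounted value iterates increase and stay below an explicit linear function, so they converge. This yields the solution without discounting, coupling, hitting time estimates or compactness. The Lipschitz and ergodicity assumptions of the original proof are not needed. Uniqueness holds, on the support of an optimal stationary law, among continuous solutions that are bounded below and satisfy the original integrability condition. We also solve the constrained problem when the energy is strictly convex and the delay constraint is feasible and active.

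**Index Terms**

Transmission scheduling, fading channel, average cost, marginal cost, monotone policies, constrained Markov decision processes.

## I. INTRODUCTION AND RELATED WORK

A transmitter can save energy by sending slowly and by waiting for a good channel. Both lengthen its queue. This tradeoff was analyzed in [2], and structural results for minimizing delay under a power constraint appear in [3].

Agarwal, Borkar and Karandikar [1] treated a continuous state model with Markov arrivals. They showed that the average cost dynamic programming equation has a convex, supermodular solution. They deduced that it is optimal to send more when the queue is longer, the last arrival is larger, or the channel is better. Their proof passes from a finite horizon to an infinite horizon and then lets the discount vanish. Most of its length goes into bounds and equicontinuity estimates that are uniform in the discount factor. These require hitting time estimates, Hoeffding's inequality for Markov chains, and a monotone coupling of split chains.

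General theorems do not remove this work. The optimality inequality of [4] assumes a bound on the relative discounted values, and the optimality equation of [5] also assumes equicontinuity. Convexity can supply equicontinuity once a bound is known [6], but here convexity is available only in the queue length. The method of [7] avoids discounting by passing to a controlled split chain.

We work instead with the marginal cost of one more unit of backlog. The proof rests on three observations.

1) The Bellman operator acts on marginal costs through a min–max formula. The formula preserves order, and the structural properties can be read from it.

2) The same formula gives a linear upper bound on all the iterates, so they converge monotonically. What remains is a Poisson equation for the *uncontrolled* arrival and channel process, which a geometrically convergent series solves.

3) The limiting marginal cost is a Lyapunov function for the optimally controlled queue. Ergodicity, which is assumed in [1], therefore comes out as a conclusion.

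Several ingredients have precedents. The closest are the recursions for increments of the value function in birth–death service rate control [8] and in its Markov modulated version [9]. The latter proves monotonicity by induction on increments, but reaches the average cost through discounting. Post-decision value functions are used for transmission scheduling in [10]. Iteration on marginal values is familiar from discounted models in economics [11], [12]. Our min–max formula is a one dimensional form of the classical rule for subgradients of an infimal convolution [13], and correcting a drift by a Poisson equation is standard for Markov modulated random walks [14]. The martingale step in our uniqueness proof is taken from [1], and the weak limit argument for the constrained problem follows the convex analytic method [15].

Beyond basic analysis and probability, we quote only Doeblin's theorem and Foster's criterion, both for uncontrolled chains. Foster's criterion enters only after the equation has been solved.

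Section II sets up the model and Section III states the results. Section IV studies the marginal costs over a finite horizon. Sections V and VI treat the unconstrained and constrained average cost problems, and Section VII concludes.

## II. MODEL, PROBLEM FORMULATION AND APPROACH

### A. System Model

Throughout, "increasing" and "decreasing" are meant in the weak sense. The queue length evolves as

$$x_{t+1}=x_t-y_t+w_{t+1},\qquad 0\le y_t\le x_t\wedge y_{max}. \tag{1}$$

The arrivals $w_t\in[0,w_{max}]$ form a Markov chain with kernel $p(a,dw)$. The channel states $\mu_t\in[0,\mu_{max}]$ form an independent Markov chain with kernel $q(\mu,d\nu)$. The bound $\mu_{max}$ is also used in [1, eq. (20)]. For i.i.d. fading, $q(\mu,d\nu)=q(d\nu)$. Sending $y$ in channel state $\mu$ uses energy $\mu F(y)$, where $F:[0,\infty)\to[0,\infty)$ is convex and increasing.

We call $e_t=(w_t,\mu_t)$ the environment. We write $e=(a,\mu)$ for its current value and $\tilde e=(w,\nu)$ for its next value. Its kernel is
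$$K(e,d\tilde e)=p(a,dw)\,q(\mu,d\nu).$$

The state is $(x_t,e_t)$. A policy chooses $y_t$ from the history, possibly at random. Given the history and $y_t$, the law of $e_{t+1}$ is $K(e_t,\cdot)$. We write $s_t=(x_t,e_t,y_t)$, and $\eta(f)$ for $\int f\,d\eta$.

### B. Problem Formulation

The average power and delay of a policy are

$$P=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N E[\mu_tF(y_t)],\qquad D=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N E[x_t]. \tag{2}$$

The constrained problem is to minimize $P$ subject to $D\le\bar D$. The unconstrained problem is to minimize $C_\lambda=P+\lambda D$ for a given $\lambda>0$. With $c(s)=\lambda x+\mu F(y)$,

$$C_\lambda\ \ge\ J:=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N E[c(s_t)], \tag{3}$$

with equality when the power averages in (2) converge.

A policy is *optimal* if it is optimal from every initial state. It is *stationary* if the law of $y_t$ given the history is a fixed function of the current state. A stationary policy is *stable* if the laws of $s_t$ are tight from every initial state. A *stationary law* is an invariant probability law of the chain $s_t$ under some stationary policy.

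### C. Mathematical Preliminaries and Assumptions

We use the following assumptions from [1].

- **A1 (stochastic monotonicity).** $\int f(w)\,p(a,dw)$ is increasing in $a$ for every bounded increasing $f$.
- **A2 (continuity).** $a\mapsto p(a,\cdot)$ is continuous in total variation.
- **A3 (minorization).** The measures $p(a,\cdot)$ dominate a common nonzero measure.
- **A4 (capacity).** $\epsilon:=y_{max}-w_0>0$, where $w_0$ denotes the stationary mean of the arrivals.

For Markov fading we also require $q$ to satisfy A2 and A3, as it does automatically in the i.i.d. case. Then $K$ is continuous in total variation, and $K(e,\cdot)\ge\delta m$ for some $\delta>0$ and some probability law $m$. By A1, $K$ preserves the property of being increasing in the arrival coordinate.

By Doeblin's theorem [16, Ch. 16], $K$ has a unique stationary law $\pi$, and $|K^nf-\pi(f)|\le(1-\delta)^n(\sup f-\inf f)$ for bounded Borel $f$.

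**Lemma 1.** For each bounded Borel $f$ there is a bounded Borel $\hat f$ with

$$f+K\hat f=\hat f+\pi(f). \tag{4}$$

If $f$ is increasing in $a$, so is $\hat f$.

*Proof.* Take $\hat f=\sum_{n\ge0}(K^nf-\pi(f))$. ∎

Apply this to $f(e)=a$, and let $g$ be $K\hat f$ plus a constant that makes $g\ge0$. Then $g$ is bounded, and applying $K$ to (4) gives

$$\int K(e,d\tilde e)\,[w+g(\tilde e)]=g(e)+w_0. \tag{5}$$

**Lemma 2 (Foster's criterion [16, Theorems 11.3.4, 10.0.1 and 13.3.4]).** Let $Q$ be a Markov kernel on a Borel subset of a Euclidean space. Let $C$ be a Borel set, $L\ge0$ a finite Borel function, and $\lambda>0$. Suppose that:

- the measures $Q(s,\cdot)$, $s\in C$, dominate a common nonzero measure;
- $L$ and $QL$ are bounded on $C$;
- $QL\le L-\lambda$ off $C$.

Then $Q$ has a unique invariant law $\eta$, which is ergodic. For some $d\ge1$ and every $s$, $\frac1d\sum_{j=0}^{d-1}Q^{nd+j}(s,\cdot)\to\eta$ in total variation.

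In particular, the marginals of such a chain are tight, and the expected time average of any bounded function converges to its $\eta$-integral.

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

### A. Channel Fading: i.i.d.

The average cost dynamic programming equation is

$$V(x,e)=\min_{0\le y\le x\wedge y_{max}}\Big[\lambda x+\mu F(y)-\rho+\int K(e,d\tilde e)\,V(x-y+w,\tilde e)\Big]. \tag{6}$$

**Theorem 1.** Assume A1–A4 and i.i.d. fading, and let $\lambda>0$.

1) Equation (6) has a solution $(V,\rho)$ with $V$ continuous and bounded below. The constant $\rho$ is the minimum of $C_\lambda$ over all policies, from every initial state.

   Let $(\tilde V,\tilde\rho)$ be another solution with $\tilde V$ continuous. Let $\eta$ be a stationary law of any optimal stationary policy, and suppose that $\tilde V-V$ is $\eta$-integrable. If $\tilde V$ is bounded below, then $\tilde\rho=\rho$. Whenever $\tilde\rho=\rho$, the difference $\tilde V-V$ is constant on the support of the state marginal of $\eta$.

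2) $V(x,a,\mu)$ is convex and increasing in $x$, increasing in $a$ and in $\mu$, and supermodular in $(x,a)$.

3) The largest minimizer $y^*(x,a,\mu)$ in (6) is an optimal, stable stationary policy with a unique stationary law. It is increasing in $x$ and $a$ and decreasing in $\mu$.

*Note 1.* This is Theorem 1 of [1], in the precise form given by Theorems 9 and 11 there. A larger $\mu$ is a worse channel, so $V$ decreases as the channel improves. The integrability condition is that of [1, Theorem 9]. Without some restriction on $\tilde V$, the constant in (6) is not unique (Appendix B). We do not use two further assumptions of [1]: that $p$ is Lipschitz, and that every stable stationary policy is ergodic.

Write $y^*_\lambda$ for the policy in Theorem 1, $\eta_\lambda$ for its stationary law, and $P(\lambda)$, $D(\lambda)$ for its power and delay. We will see that these do not depend on the initial state.

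Fix any initial state. Call the delay constraint *feasible* if some policy meets it. Call it *active* if some policy with finite delay uses strictly less power than the constrained infimum.

**Theorem 2.** Assume in addition that $F$ is strictly convex.

1) Suppose that $\lambda>0$ and $D(\lambda)=\bar D$. Then the stable monotone policy $y^*_\lambda$ is optimal for the constrained problem. It is unique in the following sense: every stationary law of every optimal stationary policy equals $\eta_\lambda$. Under that law, the policy agrees almost surely with $y^*_\lambda$.

2) Such a $\lambda$ exists whenever the constraint is feasible and active.

*Note 2.* The proof of Theorem 2 in [1] starts from a Lagrange multiplier, which must be positive for Theorem 1 to apply. Part 2 supplies one. If the constraint is not active, uniqueness can fail (Appendix B).

The proof has three steps.

1) Show that the finite horizon marginal costs increase with the horizon and are bounded (Section IV).

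2) Pass to the limit, apply Lemma 1 to obtain (6), and read off the structure (Sections V-A and V-B).

3) Verify optimality, stability and uniqueness, and then vary $\lambda$ (Sections V-C, V-D and VI).

### B. Channel Fading: Markov

**Theorem 3.** For Markov fading with $q$ satisfying A2 and A3, Theorems 1 and 2 remain true once the assertions of monotonicity in $\mu$ are omitted.

We prove the three theorems together. The i.i.d. hypothesis is used only in the last paragraph of Section V-B.

## IV. UNCONSTRAINED FINITE HORIZON PROBLEM

For a convex increasing $f$ on $[0,\infty)$, let $f'$ denote the **left** derivative, with the convention $f'(0)=0$. Then $f$ is continuous, $f'$ is nonnegative and increasing, and $f(z)=f(0)+\int_0^zf'$. For functions of several variables, the prime refers to the first.

Let $G(z,e)$ be Borel, bounded on bounded sets, and convex increasing in $z$. We think of $G$ as the future cost of leaving a backlog $z$ after transmission. Define

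$$SG(x,e)=\min_{0\le y\le x\wedge y_{max}}\,[\mu F(y)+G(x-y,e)],$$

$$TG(z,e)=\int K(e,d\tilde e)\,[\lambda(z+w)+SG(z+w,\tilde e)].$$

Both functions are bounded on bounded sets. They are Borel, since the minimum equals the infimum over rational multiples of $x\wedge y_{max}$.

**Lemma 3.** $SG$ is convex and increasing in $x$, and

$$(SG)'(x,e)=\min_{0\le y\le x\wedge y_{max}}\ \max\{\mu F'(y),\ G'(x-y,e)\}. \tag{7}$$

Every $y$ that attains the minimum defining $SG(x,e)$ also attains the minimum in (7).

*Proof.* This is an exchange argument in one variable, given in Appendix A. ∎

Hence $TG$ is convex and increasing in $z$. Monotone convergence of the difference quotients gives

$$(TG)'(z,e)=\lambda+\int K(e,d\tilde e)\,(SG)'(z+w,\tilde e),\qquad z>0. \tag{8}$$

Next we define the upper bound. Put $B=\mu_{max}F'(y_{max})$ and

$$b(z,e)=B+\frac\lambda\epsilon\,\big(z+y_{max}+g(e)\big),\qquad z\ge-y_{max}.$$

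The motivation is that, under service at full rate, an extra unit waits about $z/\epsilon$ slots and then costs at most $B$ to send. We have $b\ge B$, and (5) gives

$$\lambda+\int K(e,d\tilde e)\,b(z+w-y_{max},\tilde e)=\lambda+B+\frac\lambda\epsilon\big(z+w_0+g(e)\big)=b(z,e). \tag{9}$$

Now run undiscounted value iteration, subtracting at each step the value at an empty queue *in the same environment*:

$$G_0=0,\qquad r_n(e)=TG_n(0,e),\qquad G_{n+1}=TG_n-r_n. \tag{10}$$

Each $G_n$ is convex and increasing in $z$, and vanishes at $z=0$.

**Lemma 4.** For every $n$:

i) $G_n'$ is increasing in $a$;

ii) $G_n'\le G_{n+1}'$;

iii) $G_n'\le n\lambda$ and $G_n'\le b$.

*Proof.* All three claims hold for $n=0$. We use induction, noting that $G_{n+1}'=(TG_n)'$.

i) If $G_n'$ is increasing in $a$, so is $(SG_n)'$ by (7). By convexity, $(SG_n)'$ is also increasing in $x$. Thus the integrand $(SG_n)'(z+w,w,\nu)$ in (8) is increasing in $w$, and A1 applies.

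ii) By (7) and (8), increasing $G'$ increases $(TG)'$.

iii) Taking $y=0$ in (7) gives $(SG_n)'\le G_n'\le n\lambda$, so $G_{n+1}'\le(n+1)\lambda$. Taking $y=x\wedge y_{max}$ gives

$$(SG_n)'(x,e)\le\max\{B,\ G_n'((x-y_{max})^+,e)\}\le b(x-y_{max},e).$$

Now (8) and (9) give $G_{n+1}'\le b$. ∎

## V. UNCONSTRAINED AVERAGE COST PROBLEM

### A. Existence of a Solution

By Lemma 4, $G_n'$ increases to a finite limit. Hence $G_n\uparrow G$, where $G(z,e)=\int_0^z\lim_nG_n'(\cdot,e)$ is convex and increasing in $z$. An increasing limit of increasing left continuous functions is left continuous, so $G'=\lim_nG_n'$. Thus $G'\le b$, and both $G'$ and $G$ are increasing in $a$.

Since $G-G_n$ is nonnegative and increasing in $z$,

$$0\le SG-SG_n\le G-G_n\to0. \tag{11}$$

Monotone convergence in (10) therefore gives
$$TG=G+r,\qquad\text{where } r_n\uparrow r:=TG(0,\cdot).$$
The function $r$ is bounded. It is increasing in $a$ by A1, because $\lambda w+SG(w,w,\nu)$ is increasing in $w$.

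Take $\hat r$ from Lemma 1, and put

$$\rho=\pi(r),\qquad U(z,e)=G(z,e)+\hat r(e),\qquad V(x,e)=\lambda x-\rho+SU(x,e). \tag{12}$$

A function of $e$ alone passes through the minimum in $S$, so (4) gives

$$TU=G+r+K\hat r=U+\rho. \tag{13}$$

Equivalently,

$$U(z,e)=\int K(e,d\tilde e)\,V(z+w,\tilde e). \tag{14}$$

Substituting (14) in the definition of $V$ gives (6).

Since $G\ge0$ and $\hat r$ is bounded, $V$ is bounded below. By (14) and the continuity of $K$, $U$ is continuous in $e$. Since $0\le U'\le b$, it is also locally Lipschitz in $z$, uniformly in $e$. So $U$ is jointly continuous. Therefore $V$ is continuous, and the largest minimizer $y^*$ is upper semicontinuous, hence Borel.

### B. Structural Properties

By Lemma 3, $V$ is convex and increasing in $x$. It is increasing in $a$ because $U$ is. Since $U'=G'$ is increasing in $a$, (7) shows that $V'$ is increasing in $a$. Integrating in $x$ gives supermodularity.

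By (14), $y^*$ is the largest minimizer of $y\mapsto\mu F(y)+U(x-y,e)$. This function is an indefinite integral of $\mu F'(y)-U'(x-y,e)$, which is increasing in $y$ and nonpositive at $y=0$. Hence

$$y^*(x,e)=\sup\{y\in[0,x\wedge y_{max}]:\ \mu F'(y)\le U'(x-y,e)\}. \tag{15}$$

The set in (15) grows with $x$ and with $a$, so $y^*$ is increasing in both.

For i.i.d. fading, (14) shows that $U$ does not depend on $\mu$. Then $V$ is increasing in $\mu$ by (12). The set in (15) shrinks as $\mu$ grows, so $y^*$ is decreasing in $\mu$.

### C. Optimality and Stability

The loss from choosing $y$ in state $(x,e)$ is
$$\Delta(x,e,y)=\mu F(y)+U(x-y,e)-SU(x,e)\ge0.$$
Call a stationary policy *conserving* if, in every state, it almost surely chooses an action with $\Delta=0$. The policy $y^*$ is conserving.

**Lemma 5.** Every policy has $J\ge\rho$ from every initial state. Every stationary law satisfies $\eta(c)\ge\rho+\eta(\Delta)$.

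*Proof.* Define $\Delta_n\ge0$ in the same way as $\Delta$, with $G_n$ in place of $U$. By (11), $\Delta_n\to\Delta$ pointwise. Fix $n$ and put $H_t=G_n(x_t-y_t,e_t)$. Lemma 4 gives $0\le H_t\le n\lambda x_t$. By definition,
$$c(s_{t+1})+H_{t+1}-\Delta_n(s_{t+1})=\lambda x_{t+1}+SG_n(x_{t+1},e_{t+1}).$$
Given $s_0,\dots,s_t$, the right side has mean $TG_n(x_t-y_t,e_t)$. Since $TG_n=G_{n+1}+r_n\ge G_n+r_n$,

$$E[c(s_{t+1})]+E[H_{t+1}]\ \ge\ E[H_t]+E[r_n(e_t)]+E[\Delta_n(s_{t+1})]. \tag{16}$$

For the first claim, we may assume $J<\infty$. Then $E[x_N]$, and hence $E[H_N]$, is bounded along a subsequence. Sum (16) over $t<N$, divide by $N$, and pass to the limit along this subsequence. This gives $J\ge\pi(r_n)$, and $\pi(r_n)\uparrow\rho$.

For the second claim, we may assume $\eta(c)<\infty$. In the stationary process the two terms in $H$ are finite and cancel, and $e_t$ has law $\pi$. So $\eta(c)\ge\pi(r_n)+\eta(\Delta_n)$. Now apply Fatou's lemma. ∎

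**Lemma 6.** Under any conserving policy, the chain $s_t$ on $\{\Delta=0\}$ satisfies the hypotheses of Lemma 2.

*Proof.* Let $Q$ be its kernel, and take
$$L(s)=U'(x-y,e),\qquad C=\{y=x\}.$$
The last assertion of Lemma 3 gives $L(s)\le(SU)'(x,e)$ on $\{\Delta=0\}$. Off $C$ we have $z=x-y>0$, so (8) and (13) give
$$QL(s)\le\int K(e,d\tilde e)\,(SU)'(z+w,\tilde e)=U'(z,e)-\lambda=L(s)-\lambda.$$

On $C$ we have $L=0$, and the next state is $(w,\tilde e)$. Thus $QL\le\sup_e b(w_{max},e)$ on $C$. Moreover, $Q(s,\cdot)$ dominates $\delta$ times the fixed law obtained by drawing $\tilde e$ from $m$ and applying the policy at $(w,\tilde e)$. ∎

It follows that $y^*$ is stable, has a unique stationary law, and has convergent power averages. Along its trajectory, (6) telescopes:

$$\sum_{t=0}^{N-1}E[c(s_t)]=N\rho+V(x_0,e_0)-E[V(x_N,e_N)]. \tag{17}$$

As $V$ is bounded below, $y^*$ has $C_\lambda=J\le\rho$. By (3) and Lemma 5, every policy has $C_\lambda\ge\rho$. So $y^*$ is optimal and $\rho$ is the optimal cost.

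### D. Uniqueness

**Lemma 7.** Every stationary law $\eta$ of an optimal stationary policy has $\eta(c)\le\rho$. Any stationary law with $\eta(c)\le\rho$ has $\eta(c)=\rho$, is ergodic, and is the unique stationary law of some conserving policy.

*Proof.* For $M<\infty$, stationarity gives
$$\eta(c\wedge M)=\int \frac1N\sum_{t=1}^NE_{x,e}[c(s_t)\wedge M]\,d\eta.$$
For an optimal policy, the integrand is at most $M$ and its upper limit is at most $\rho$. The reverse Fatou lemma gives $\eta(c\wedge M)\le\rho$. Let $M\to\infty$.

If $\eta(c)\le\rho$, Lemma 5 gives $\eta(c)=\rho$ and $\eta(\Delta)=0$. Replace the policy by $y^*$ on the null set of states where it is not conserving. The law $\eta$ remains stationary, and Lemmas 6 and 2 apply. ∎

Now let $(\tilde V,\tilde\rho)$ and $\eta$ be as in Theorem 1. Run the stationary process with law $\eta$, and put $h_t=(\tilde V-V)(x_t,e_t)$. Almost surely, $y_t$ attains the minimum in the equation for $V$, and it is admissible in the equation for $\tilde V$. Subtracting the two gives

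$$h_t+\tilde\rho-\rho\le E[h_{t+1}\mid s_0,\dots,s_t]. \tag{18}$$

Taking expectations gives $\tilde\rho\le\rho$. If $\tilde V$ is bounded below, apply (17) to $\tilde V$ and its own largest minimizer. That policy has $J\le\tilde\rho$, so $\tilde\rho\ge\rho$ by Lemma 5.

Finally, suppose $\tilde\rho=\rho$. By (18), $h_t$ is a submartingale. It is stationary and integrable, hence bounded in $L^1$, so it converges almost surely. By the ergodic theorem its limit is the constant $E[h_0]$. Since all the $h_t$ have the same law, $h_0$ equals this constant almost surely. Continuity extends the equality to the support.

This proves Theorem 1 and its counterpart in Theorem 3. ∎

## VI. CONSTRAINED AVERAGE COST PROBLEM

Let $F$ be strictly convex, and write $c_\lambda$ and $\rho(\lambda)$ to show the dependence on $\lambda$. By (8) and (13),

$$U'(z,e)\ge\lambda\qquad\text{for }z>0. \tag{19}$$

The minimizer in (6) is therefore unique, by strict convexity if $\mu>0$ and by (19) if $\mu=0$. So $y^*_\lambda$ is the only conserving policy. Lemmas 5 and 7 now show that, for every stationary law $\eta$,

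$$\eta(c_\lambda)\ge\rho(\lambda),\quad\text{with equality exactly when }\eta=\eta_\lambda. \tag{20}$$

By Lemmas 6 and 2, $P(\lambda)=\eta_\lambda(\mu F)$ from every initial state. Since $P(\lambda)+\lambda D(\lambda)=\rho(\lambda)$, we also have $D(\lambda)=\eta_\lambda(x)$.

*Proof of Theorem 2, part 1.* Suppose $D(\lambda)=\bar D$. Every policy with $D\le\bar D$ satisfies
$$P\ge\rho(\lambda)-\lambda\bar D=P(\lambda).$$
So $y^*_\lambda$ is optimal. Any other optimal policy has $C_\lambda\le P(\lambda)+\lambda\bar D=\rho(\lambda)$, so it is also optimal for the unconstrained problem. If it is stationary, Lemma 7 and (20) show that any stationary law it has equals $\eta_\lambda$.

*Proof of part 2.* We first show that $D(\lambda)$ is continuous on $(0,\infty)$. By (20), $\rho(\lambda)$ is a finite infimum of affine functions, so it is concave and continuous there.

A law $\eta$ on admissible triples is a stationary law exactly when
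$$\int h(x,e)\,d\eta=\int\!\!\int K(e,d\tilde e)\,h(x-y+w,\tilde e)\,d\eta$$
for all bounded continuous $h$. The corresponding policy is the conditional law of $y$ given $(x,e)$. The inner integral is continuous in $(x,e,y)$, so weak limits of stationary laws are stationary laws.

Let $\lambda_j\to\lambda>0$. The laws $\eta_{\lambda_j}$ are tight, because $\eta_{\lambda_j}(x)\le\rho(\lambda_j)/\lambda_j$. Every limit point $\eta$ is a stationary law, and lower semicontinuity gives $\eta(c_\lambda)\le\lim_j\rho(\lambda_j)=\rho(\lambda)$. By (20), $\eta=\eta_\lambda$. As $\mu F(y)$ is bounded and continuous, $P(\lambda_j)\to P(\lambda)$. Hence $D(\lambda)=(\rho(\lambda)-P(\lambda))/\lambda$ is continuous.

For $\lambda>B$, (15) and (19) give $y^*_\lambda=x\wedge y_{max}$. By (1), this policy minimizes every $x_t$ along every sample path. Feasibility therefore gives $D(\lambda)\le\bar D$ for these $\lambda$.

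Suppose that $D(\lambda)<\bar D$ for all $\lambda>0$. Then every $y^*_\lambda$ meets the constraint. For any policy with power $P$ and finite delay $D$, the constrained infimum is at most
$$P(\lambda)\le\rho(\lambda)\le P+\lambda D.$$
Letting $\lambda\downarrow0$ shows that the constraint is not active, a contradiction. So $D(\lambda)\ge\bar D$ for some $\lambda>0$, and the intermediate value theorem gives a $\lambda$ with $D(\lambda)=\bar D$.

This proves Theorem 2 and completes the proof of Theorem 3. ∎

## VII. CONCLUSIONS

Under A1–A4, the average cost equation of [1] can be solved by a single monotone limit. The min–max formula (7) and the identity (9) replace all the estimates that had to be uniform in the discount factor.

The simplification is possible because the controller cannot influence the environment. A function of the environment alone has no effect on decisions. It can be discarded at every step of value iteration and restored at the end by one Poisson equation. The marginal cost that remains determines the policy, gives its monotonicity, and proves its stability.

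## APPENDIX

### A. Proof of Lemma 3

Fix $e$, and write $f=G(\cdot,e)$ and $\psi=SG(\cdot,e)$. Let $y_0$ attain the minimum defining $\psi(x)$, and put
$$z_0=x-y_0,\qquad\theta=\max\{\mu F'(y_0),f'(z_0)\}.$$
We claim that

$$\mu F'(y)\ge\theta\ \text{ for }y_0<y\le y_{max},\qquad f'(z)\ge\theta\ \text{ for }z>z_0. \tag{21}$$

Suppose $\mu F'(y)<\theta$ for such a $y$. Since $F'$ is increasing, $\theta=f'(z_0)>0$, and so $z_0>0$. Moving a small amount $t$ from $z_0$ to $y_0$ changes the cost by at most $t(\mu F'(y)-\theta)+o(t)<0$. This contradicts the choice of $y_0$. The second inequality follows in the same way, by moving $t$ from $y_0$ to $z_0$.

At and below $y_0$ and $z_0$, the respective slopes are at most $\theta$. Integrating the slopes and using (21) gives
$$\mu F(y)+f(z)\ge\psi(x)+\theta\,(y+z-x),\qquad 0\le y\le y_{max},\ z\ge0.$$
Thus $\psi$ has a supporting line of slope $\theta\ge0$ at $x$. As $x$ is arbitrary, $\psi$ is convex and increasing, and $\psi'(x)\le\theta$.

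If $\theta>0$, remove a small amount $t$ from whichever of $y_0,z_0$ has slope $\theta$. This gives $\psi(x-t)\le\psi(x)-\theta t+o(t)$, so $\psi'(x)=\theta$. If $\theta=0$, the same equality is immediate.

Any other admissible $y$ has $y>y_0$ or $x-y>z_0$. By (21), the maximum in (7) is then at least $\theta$. So the minimum in (7) equals $\theta$ and is attained at $y_0$. ∎

### B. Examples Concerning the Hypotheses

These examples are not used in the proofs. In the first two, $w_t\equiv1$, $\mu_t\equiv1$, $y_{max}=2$ and $F(y)=y^2$.

1) *The constant in (6) is not unique among all continuous solutions.* For $k\ge0$, let $\tilde V(x)=-\lambda x^2/2-kx$. The minimum in (6) is attained at $y=0$, and the equation holds with $\tilde\rho=-k-\lambda/2$.

2) *Uniqueness can fail for an inactive constraint.* Let $\bar D>1$. By Jensen's inequality, every policy with finite delay has $P\ge1$. For each $R\in[0,\bar D-1]$, the stable policy $y=(x-R)^+\wedge2$ settles at $x=R+1$, $y=1$. All these policies are optimal, and their stationary laws differ.

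3) *The ergodicity assumption of [1] is a real restriction.* Suppose $w_{max}\le y_{max}$, and fix $R>w_{max}$. Send $x\wedge y_{max}$ when $x<R$, and $(x-R)\wedge y_{max}$ otherwise. The queue stays bounded, so this policy is stable. It has two stationary regimes, $x_t=w_t$ and $x_t=R+w_t$. That assumption therefore excludes every model with $w_{max}\le y_{max}$, whereas Theorem 1 covers all such models that satisfy A1–A4.
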